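\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,bm}
\usepackage[semicolon]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\transp}{\mathsf{T}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand*{\QEDS}{\hfill\ensuremath{\square}}
\newcommand*{\QEDA}{\hfill\ensuremath{\triangle}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the Popov-Belevitch-Hautus test for \\ functional observability under the lead-column assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear system is functionally observable when its inputs and outputs determine a prescribed linear function of its state. Montanari, Duan, and Motter showed that a generalized Popov-Belevitch-Hautus (PBH) test decides this property if, in Jordan coordinates, each nonzero part of the functional matrix has linearly independent lead columns. Here, we give a short, self-contained proof of their full theorem on functional observability. The proof uses no Gramian, no Kalman decomposition, and no spectral decomposition of the unobservable subspace. Its main step is that an injective linear map of a finite-dimensional space into itself is onto. The same step shows that only the lead columns of Jordan blocks of size at least two need to be independent. This weaker assumption is also necessary if the test is to be valid for every output matrix.
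\end{abstract}

\begin{keyword}
functional observability; Hautus lemma; unobservable subspace; output controllability.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Functional observability asks whether a target $\bm z=F\bm x$ can be recovered from the input and output of a system, even when the state $\bm x$ cannot \citep{Fernando2010}. For linear time-invariant (LTI) systems, it is characterized by rank conditions of Kalman type \citep{Jennings2011,Rotella2016}. A counterpart of the Popov-Belevitch-Hautus (PBH) test \citep{Hautus1969} was proposed by \citet{Moreno2001} and \citet{Jennings2011}. Passing this test is always necessary for functional observability. It is sufficient for diagonalizable systems, but not in general \citep{Zhang2025}.

The main theorem of \citet{Montanari2025} establishes the test for a class that includes nondiagonalizable systems, defined by the linear independence of certain \textit{lead columns} of $F$. Their proof uses the observability Gramian for the Kalman-type condition, the Kalman decomposition for the necessity of the test, and a reduction of the rank conditions to Jordan submatrices for its sufficiency. More recently, \citet{Fernando2026} obtained a different rank test, valid for all LTI systems, by splitting the unobservable subspace along the generalized eigenspaces. Combining this splitting with the extraction of an eigenvector from each nonzero summand gives the shortest earlier route to the theorem that we know of.

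In this paper, we prove the theorem as stated, without either of these two steps (Section~\ref{sec.obsv}). If the test holds and $\lambda$ is an eigenvalue on whose generalized eigenspace $F$ is nonzero, the assumption makes $A-\lambda I$ injective on the unobservable subspace. Every unobservable state therefore lies in the image of $(A-\lambda I)^n$ and has no component at $\lambda$. A variant of this argument, together with a converse, identifies exactly the pairs $(A,F)$ for which the test is valid for every output matrix. For completeness, Section~\ref{sec.ctrb} treats the companion theorem of \citet{Montanari2025} on output controllability. We recover its first two criteria and explain why the third is not equivalent to them.

\section{Preliminaries}
\label{sec.prelim}

System matrices are real, while kernels and images are taken over $\C$. For matrices $M$ and $L$ with $n$ columns, the rank-nullity theorem gives
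\begin{equation}
\label{eq.rank}
    \rank\begin{bmatrix} M \\ L\end{bmatrix}=\rank(M)
    \iff \ker M\subseteq\ker L .
\end{equation}
Given $A\in\R^{n\times n}$, let $\mathcal O(M,A)$ be the matrix obtained by stacking $M,MA,\ldots,MA^{n-1}$, and let $\cN_M$ be its kernel. For any $t_1>0$,
\begin{equation}
\label{eq.N}
\begin{aligned}
    \cN_M&=\{\bm x: MA^j\bm x=0,\ \forall j\geq 0\}\\
         &=\{\bm x: Me^{At}\bm x=0,\ \forall t\in[0,t_1]\}.
\end{aligned}
\end{equation}
The first equality follows from the Cayley-Hamilton theorem and the second from the power series of $e^{At}$. The first shows that $\cN_M$ is an $A$-invariant subspace of $\ker M$ and contains every other such subspace. In particular, it contains each eigenvector of $A$ that lies in $\ker M$, so
\begin{equation}
\label{eq.eig}
    \ker\begin{bmatrix}\lambda I-A\\ M\end{bmatrix}=\cN_M\cap\ker(\lambda I-A).
\end{equation}

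Let $PAP^{-1}=\diag(J_1,\ldots,J_m)$ be a Jordan form of $A$, where $J_k\in\C^{n_k\times n_k}$ collects all the (upper triangular) Jordan blocks $J_{k1},\ldots,J_{km_k}$ with eigenvalue $\lambda_k$. Partition $FP^{-1}=[F_1\,\ldots\,F_m]$ accordingly, and write $\bm x_1,\ldots,\bm x_m$ for the corresponding parts of $P\bm x$. Set $T_k=A-\lambda_kI$. For all $\bm x\in\C^n$,
\begin{equation}
\label{eq.blocks}
\begin{gathered}
    F\bm x=F_1\bm x_1+\ldots+F_m\bm x_m,\\
    (T_k^n\bm x)_k=(J_k-\lambda_kI)^n\bm x_k=0 .
\end{gathered}
\end{equation}
Let $\bm p_{ki}$ be the column of $P^{-1}$ at the first position of the block $J_{ki}$. The vectors $\bm p_{k1},\ldots,\bm p_{km_k}$ form a basis of the eigenspace $\ker T_k$.

\begin{defn}
\label{def.lead}
If $n_k>1$, the \textit{lead columns} of $F_k$ are its columns $F\bm p_{k1},\ldots,F\bm p_{km_k}$. If $n_k=1$, there are none \citep{Montanari2025}.
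\end{defn}

\section{PBH test for functional observability}
\label{sec.obsv}

We study the LTI system
\begin{equation}
\label{eq.sys}
    \dot{\bm x}=A\bm x+B\bm u,\qquad \bm y=C\bm x,\qquad \bm z=F\bm x,
\end{equation}
with state $\bm x\in\R^n$, input $\bm u\in\R^p$, output $\bm y\in\R^q$, and target $\bm z\in\R^r$. We fix $t_1>0$ and write $\mathcal O=\mathcal O(C,A)$. Its kernel $\cN_C$ is the unobservable subspace.

\begin{defn}
The triple $(C,A;F)$ is \textit{functionally observable} if any two solutions of Eq.~\eqref{eq.sys} with the same input and the same output on $[0,t_1]$ also have the same target on $[0,t_1]$.
\end{defn}

The following is the theorem of \citet[Section~3]{Montanari2025}.

\begin{thm}
\label{thm.main}
{\normalfont\textbf{(Functional observability)}}
For any triple $(C,A;F)$, statements 1--3 are equivalent:
\begin{enumerate}
    \item[1)] $(C,A;F)$ is functionally observable;
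    \smallskip
    \item[2)] $\rank\begin{bmatrix}\mathcal O\\ F\end{bmatrix}=\rank(\mathcal O)$;
    \smallskip
    \item[3)] $\rank\begin{bmatrix}\mathcal O\\ \mathcal O(F,A)\end{bmatrix}=\rank(\mathcal O)$.
\end{enumerate}
They imply
\begin{enumerate}
    \item[4)] $\rank\begin{bmatrix}\lambda I-A\\ C\\ F\end{bmatrix}
    =\rank\begin{bmatrix}\lambda I-A\\ C\end{bmatrix}$, $\forall\lambda\in\C$.
\end{enumerate}
If the lead columns of each nonzero $F_k$ are linearly independent (LI), then all four statements are equivalent.
\end{thm}

\begin{pf}
By Eqs.~\eqref{eq.rank} and \eqref{eq.eig}, statement 2 says that $\cN_C\subseteq\ker F$, statement 3 says that $\cN_C\subseteq\cN_F$, and statement 4 says that $F$ annihilates every eigenvector of $A$ in $\cN_C$.

\textit{(1)$\Leftrightarrow$(3)}. Two solutions with the same input differ by $e^{At}\bm x$, where $\bm x\in\R^n$ is arbitrary. By Eq.~\eqref{eq.N}, statement 1 thus says that the real vectors of $\cN_C$ lie in $\cN_F$. These vectors span $\cN_C$ because $\mathcal O$ is real.

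\textit{(2)$\Leftrightarrow$(3)}. The subspace $\cN_C$ is $A$-invariant, and $\cN_F$ is the largest $A$-invariant subspace of $\ker F$.

\textit{(2)$\Rightarrow$(4)}. If $F$ annihilates $\cN_C$, it annihilates the eigenvectors in $\cN_C$.

\textit{(4)$\Rightarrow$(2)}. Let $\bm x\in\cN_C$ and fix $k$ with $F_k\neq0$. The vectors $F\bm p_{ki}$ are LI, by assumption if $n_k>1$ and because $F\bm p_{k1}=F_k$ if $n_k=1$. Hence $F$ annihilates no eigenvector for $\lambda_k$, and by statement 4 no such eigenvector lies in $\cN_C$. Thus $T_k$ maps $\cN_C$ into itself injectively, and therefore onto itself. It follows that $\bm x=T_k^n\bm w$ for some $\bm w$, so $\bm x_k=0$ by Eq.~\eqref{eq.blocks}. Every term of $F\bm x=\sum_kF_k\bm x_k$ therefore vanishes. \QEDS
\end{pf}

\textbf{Historical Remark 1}
Statement 2 is due to \citet{Jennings2011}, and its equivalence with statement 3 to \citet{Rotella2016}; for these attributions we follow \citet{Montanari2025}. Reading rank conditions as inclusions of invariant subspaces is standard in geometric control \citep{Wonham1985}. For statements 1--3 this is done in \citep[Lemmas 3 and 4]{Fernando2026}, and we claim no novelty for that part or for the necessity of statement 4.

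The difference lies in the implication (4)$\Rightarrow$(2). The test of \citet[Theorem 1 and Corollary 2]{Fernando2026} rests on the primary decomposition
\[
    \cN_C=\bigoplus\nolimits_k\left(\cN_C\cap\ker T_k^n\right).
\]
The implication can be deduced from it by noting, as in Remark 8 of that paper, that each nonzero summand contains an eigenvector. The Jordan coordinates do not by themselves display this decomposition: one must also show that each spectral component of an unobservable state is unobservable, for example by writing the spectral projectors as polynomials in $A$. The proof above replaces both the decomposition and the extraction of an eigenvector with one dimension count, and it uses the Jordan form only to interpret the assumption. Passing to the image of a high power of an operator is the classical idea behind Fitting's lemma.

\smallskip
The assumption in Theorem~\ref{thm.main} excludes some diagonalizable systems, for which the test is nevertheless valid. Applying the same dimension count to $T_k\cN_C$ instead of $\cN_C$ covers these systems and leads to the weakest possible assumption on $(A,F)$.

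\begin{thm}
\label{thm.exact}
{\normalfont\textbf{(Range of validity)}}
For a pair $(A,F)$, statements a and b are equivalent:
\begin{enumerate}
    \item[a)] for every real matrix $C$ with $n$ columns (including $C=0$), statement 4 implies that $(C,A;F)$ is functionally observable;
    \item[b)] for each $k$ with $F_k\neq0$, the lead columns of $F_k$ that belong to Jordan blocks of size at least two are LI.
\end{enumerate}
\end{thm}

\begin{pf}
The vectors $\bm p_{ki}$ of the blocks of size at least two form a basis of $\ker T_k\cap\im T_k$. Statement b thus says that
\begin{equation}
\label{eq.exact}
    \ker F\cap\ker T_k\cap\im T_k=\{0\}\quad\text{if } F_k\neq0 .
\end{equation}

\textit{(b)$\Rightarrow$(a)}. Assume statement 4, let $\bm x\in\cN_C$, and fix $k$ with $F_k\neq0$. A vector of $T_k\cN_C\cap\ker T_k$ lies in $\ker F$ by statement 4, so it is zero by Eq.~\eqref{eq.exact}. Thus $T_k$ maps $T_k\cN_C$ into itself injectively, and therefore onto itself. Consequently, $T_k\bm x=T_k^{n+1}\bm w$ for some $\bm w\in\cN_C$, and
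\[
    \bm v=\bm x-T_k^n\bm w\in\cN_C\cap\ker T_k .
\]
We have $\bm v_k=\bm x_k$ by Eq.~\eqref{eq.blocks}, and $\bm v_j=0$ for $j\neq k$ because $\bm v\in\ker T_k$. Hence $F_k\bm x_k=F\bm v$, which is zero by statement 4. Summing over $k$ gives $F\bm x=0$, which is statement 2.

\textit{(a)$\Rightarrow$(b)}. Suppose that Eq.~\eqref{eq.exact} fails for some $k$, and write $T=T_k$ and $\mathcal G=\ker T^n$. Then $F$ is nonzero on $\mathcal G$, and there is a vector $\bm w$ with $T\bm w\neq0$, $T^2\bm w=0$, and $FT\bm w=0$. For nonzero $\bm x\in\mathcal G$, let $\ell(\bm x)\in\ker T$ be the last nonzero term of the sequence $\bm x,T\bm x,T^2\bm x,\ldots$. We first find $\bm x\in\mathcal G$ such that
\begin{equation}
\label{eq.chain}
    F\bm x\neq0,\qquad F\ell(\bm x)=0 .
\end{equation}
If $F$ vanishes on $\ker T$, any $\bm x\in\mathcal G$ with $F\bm x\neq0$ will do. Otherwise, take $\bm v\in\ker T$ with $F\bm v\neq0$. Then $\ell(\bm w)=\ell(\bm w+\bm v)=T\bm w$, and $F$ cannot annihilate both $\bm w$ and $\bm w+\bm v$, so one of them satisfies Eq.~\eqref{eq.chain}. If $\lambda_k$ is real, so is $T$, and we choose all of these vectors real.

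The matrix $A$ acts on $\mathcal V=\operatorname{span}\{\bm x,T\bm x,\ldots\}$ as a single Jordan block, so its eigenvectors in $\mathcal V$ are multiples of $\ell(\bm x)$. Let $\mathcal U=\mathcal V+\overline{\mathcal V}$, where the bar denotes complex conjugation. If $\lambda_k$ is real, then $\mathcal U=\mathcal V$. Otherwise, the two invariant summands belong to different eigenvalues, and every eigenvector in $\mathcal U$ lies in one of them. In both cases, the real matrix $F$ annihilates every eigenvector in $\mathcal U$, but not the vector $\bm x\in\mathcal U$.

Since $\mathcal U$ is closed under conjugation, it is the kernel of a real matrix $C$. Since it is $A$-invariant, $\cN_C=\mathcal U$. For this $C$, statement 4 holds and statement 2 fails. \QEDS
\end{pf}

\begin{cor}
If $A$ is diagonalizable \citep{Zhang2025}, or if $F=I$ \citep{Hautus1969}, then $(C,A;F)$ is functionally observable if and only if statement 4 holds.
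\end{cor}

\begin{pf}
In the first case there are no blocks of size at least two, and in the second $\ker F=\{0\}$. Thus Eq.~\eqref{eq.exact} holds. \QEDS
\end{pf}

\begin{exmp}
Let
\[
    A=\begin{bmatrix}0&1&0\\0&0&0\\0&0&0\end{bmatrix},\qquad
    F=\begin{bmatrix}1&0&1\end{bmatrix}.
\]
The matrix $A$ is not diagonalizable, and the two lead columns of $F$ are equal, so the assumption in Theorem~\ref{thm.main} fails. However, the only block of size two has a nonzero lead column. By Theorem~\ref{thm.exact}, the PBH test is valid for every $C$.

For $F'=[0\,\,1\,\,1]$, that lead column is zero. Taking $C=[0\,\,0\,\,1]$ gives $\cN_C=\operatorname{span}\{\bm e_1,\bm e_2\}$, whose only eigenvectors are multiples of $\bm e_1$. Since $F'\bm e_1=0$ and $F'\bm e_2\neq0$, the triple $(C,A;F')$ passes the test but is not functionally observable. \QEDA
\end{exmp}

\section{PBH test for output controllability}
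\label{sec.ctrb}

Equations~\eqref{eq.N} and \eqref{eq.eig}, applied to the pair $(B^\transp,A^\transp)$, also show what the corresponding test for output controllability detects. In this section, we assume $\rank(F)=r$ and write
\[
    \mathcal C=[B\,\,AB\,\ldots\,A^{n-1}B],\qquad
    \mathcal K=\ker\mathcal C^\transp\cap\im F^\transp .
\]

\begin{defn}
The triple $(A,B;F)$ is \textit{output controllable} if, from every initial state, the target $\bm z(t_1)$ can be given any value in $\R^r$ by a suitable input.
\end{defn}

\begin{prop}
\label{prop.ctrb}
{\normalfont\textbf{(Output controllability)}}
Output controllability of $(A,B;F)$ is equivalent to $\rank(F\mathcal C)=r$, and hence to $\mathcal K=\{0\}$. The condition
\begin{equation}
\label{eq.pbhc}
    \rank\left(F[\lambda I-A\,\,\,B]\right)=r,\quad\forall\lambda\in\C,
\end{equation}
holds if and only if $\mathcal K$ contains no eigenvector of $A^\transp$.
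\end{prop}

\begin{pf}
The attainable targets form a translate of the subspace of all vectors $\int_0^{t_1}Fe^{A(t_1-t)}B\bm u(t)\,{\rm d}t$. A vector $\bm\eta\in\R^r$ is orthogonal to this subspace exactly when $B^\transp e^{A^\transp t}F^\transp\bm\eta=0$ on $[0,t_1]$. By Eq.~\eqref{eq.N}, this means $\mathcal C^\transp F^\transp\bm\eta=0$. By Eq.~\eqref{eq.eig}, a vector $\bm\eta\in\C^r$ satisfies $\bm\eta^\transp F[\lambda I-A\,\,\,B]=0$ exactly when $F^\transp\bm\eta\in\mathcal K\cap\ker(\lambda I-A^\transp)$. Both claims follow because $F^\transp$ is injective. \QEDS
\end{pf}

\textbf{Historical Remark 2}
The condition on $F\mathcal C$ goes back to \citet{Bertram1960}, the form $\mathcal K=\{0\}$ appears in \citep[Theorem 2]{Fernando2026}, and the test \eqref{eq.pbhc} was proposed by \citet{Schonlein2023}. \citet[Section 4]{Montanari2025} list three criteria. The first is the condition on $F\mathcal C$, and the second is the test \eqref{eq.pbhc} for controllable pairs $(A,B)$, for which $\mathcal K=\{0\}$. Both follow from Proposition~\ref{prop.ctrb}, as does the necessity of the test in general.

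Their third criterion, for uncontrollable pairs, combines the test \eqref{eq.pbhc} with the requirement that $\mathcal K$ meet an eigenspace of $A^\transp$. If a nonzero common vector is meant, Proposition~\ref{prop.ctrb} shows that this requirement makes both the test and output controllability fail. The criterion is then never met, although an uncontrollable pair can be output controllable (take $A=0$ and $F=B^\transp=[1\,\,0]$). If the zero vector is allowed, the requirement always holds and the criterion is not sufficient, as the next example shows.

\begin{exmp}
Following \citet{Peruzzo2025}, take $A=\diag(1,0)$, $B=0$, and $F=[1\,\,1]$. The subspace $\mathcal K$ is spanned by $[1\,\,1]^\transp$, which is not an eigenvector of $A^\transp$. The test \eqref{eq.pbhc} holds, but the triple is not output controllable, even though $A$ is diagonal. \QEDA
\end{exmp}

\section{Conclusion}

Functional observability requires $F$ to vanish on the unobservable subspace, whereas the generalized PBH test inspects only the eigenvectors in that subspace. Under the lead-column assumption, a single dimension count shows that the two requirements agree. The same count works when independence is required only for Jordan blocks of size at least two, and no weaker assumption on $(A,F)$ makes the test valid for all output matrices. Outside this class, one can use statement 2 of Theorem~\ref{thm.main} or a test on the full generalized eigenspaces, such as that of \citet{Fernando2026}.

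\end{document}
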